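\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{gevp}[theorem]{GEVP}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\curl}{\nabla\times}
\newcommand{\Ro}{\mathring R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sJ}{\mathsf J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\AW}{A^{\mathrm W}}
\newcommand{\AN}{A^{\mathrm{Neu},\tau}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A GenEO-type preconditioner for $\mathbf H(\mathbf{curl})$ problems in
general topologies with boundedly many coarse vectors per material block}
\author{Claude}
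\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tetrahedral N\'ed\'elec discretisations of the positive Maxwell problem. Bootland, Dolean, Nataf and Tournier proved the condition number bound $(1+k_1\tau)k_0$ for a two-level Schwarz preconditioner whose coarse space contains all discrete gradients. We drop the gradients and build the local eigenproblems from an energy-minimising partition of unity. For arbitrary positive coefficients, arbitrary topology and at least one layer of overlap, the same bound holds for every $\tau>0$. Reweighting the local solves improves it to $(1+k_1\tau)\min\{k_0,1+k_1\tau\}$.

Our main result counts the eigenvectors. Let the mesh be quasi-uniform, and let the overlap of a subdomain be covered by $m$ conforming box-like blocks, each of bounded contrast and with sides between the mesh size and the overlap width. Then at most $C(1+\tau^{-3})m$ eigenvectors are selected. The constant is independent of the mesh size, the zeroth-order parameter, the jumps between blocks, the aspect ratios of the blocks and the topology. For Cartesian geometries described by $s$ planes per subdomain and direction, a suitable partition of unity gives $O(s^2)$ vectors per subdomain, although the first Betti number can be of order $s^3$. For fixed $\tau$, a beam with holes shows that the orders $m$ and $s^2$ are optimal in the worst case.
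\end{abstract}

\section{Motivation}\label{sec:motivation}

The subject of this paper is the iterative solution of
\begin{equation}\label{eq:maxwell}
\begin{aligned}
\curl(\mu^{-1}\curl\boldsymbol E)+\gamma\varepsilon\boldsymbol E&=\boldsymbol f&&\text{in }\Omega,\\
\boldsymbol E\times\boldsymbol n&=0&&\text{on }\Gamma_D,
\end{aligned}
\end{equation}
with natural conditions on $\partial\Omega\setminus\Gamma_D$. The bounded polyhedral domain $\Omega\subset\R^3$ may have many holes. The scalar coefficients $\mu,\varepsilon$ are positive, bounded and bounded away from zero, but may jump strongly, and $\gamma>0$ may be tiny. Edge elements lead to a symmetric positive definite (SPD) matrix $A$, whose near-kernel contains the space $G$ of discrete gradients.

The standard preconditioner for $A$ is that of Hiptmair and Xu \cite{HX}. Bootland, Dolean, Nataf and Tournier \cite{BDNT} observed that it deteriorates on long domains with holes, and proposed a two-level Schwarz method of GenEO type \cite{GenEO,EGLW}. Their main theorem \cite[Theorem~3.9]{BDNT} is the estimate
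\begin{equation}\label{eq:old}
\kappa(M_{\mathrm{AS},2}^{-1}A)\le(1+k_1\tau)k_0,
\end{equation}
where $k_0$ and $k_1$ count neighbouring and overlapping subdomains and $\tau$ is chosen by the user. It holds for all coefficients and topologies. However, the coarse space contains $G$, so its dimension is proportional to that of the fine problem. It also contains local eigenvectors whose number is not estimated. For a medium with eight layers and contrast $10^4$, this number reaches about $77{,}000$ in \cite[Table~8]{BDNT}.

Smaller coarse spaces are available under further assumptions. Overlapping methods with a coarse mesh are analysed for constant coefficients in \cite{Toselli,PZ,LXZ}, and for general topologies by Oh and Zhang \cite{OZ}, with constants that depend on the shape of $\Omega$. For jumps across a polyhedral partition there are weighted Helmholtz decompositions \cite{HSZ,Hu} and BDDC estimates \cite{DW}, which involve logarithms of the mesh size and the shapes of the pieces. The closest later work is that of Ma and Zhang \cite{MZ}, which builds on \cite{Ma}. Their restricted Schwarz method has a purely spectral coarse space, and its convergence factor decays exponentially in a power of the number of eigenvectors. The analysis takes the coefficients between fixed positive bounds and uses a regular decomposition with a shape-dependent constant. We know of no published bound on the size of a spectral coarse space for \eqref{eq:maxwell} that is uniform in the mesh size, in $\gamma$, in the jumps and in the aspect ratios of holes and layers.

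One obstacle is that multiplication by a cutoff function gives a curl-free field a non-zero curl, and so increases its energy by a factor of order $1/\gamma$. This is why the split gradients enter the coarse space in \cite{BDNT}. We instead cut fields off by solving constrained minimisation problems in the overlaps. Our contributions are the following.
\begin{enumerate}
\item We define a local eigenproblem whose eigenvectors alone give \eqref{eq:old}. If the local matrices are also reweighted, then
\[
\kappa\le(1+k_1\tau)\min\{k_0,\,1+k_1\tau\},
\]
which tends to $1$ as $\tau\to0$. Both bounds need only one layer of overlap (Theorem~\ref{thm:main}(i)).
\item Suppose that the mesh is quasi-uniform and that the overlap of subdomain $j$ is covered by $m_j$ conforming blocks, each of bounded contrast and with sides between the mesh size $h$ and the overlap width $\delta$ (Hypothesis~\ref{hyp}). Then at most
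\[
C(1+\tau^{-3})\,m_j
\]
eigenvectors are selected (Theorem~\ref{thm:main}(ii)). The constant does not depend on $h$, $\gamma$, the jumps, the topology or the aspect ratios of the blocks. The blocks are not an input of the method and need not be aligned with the subdomains.
\item For Cartesian geometries described by $s$ planes per subdomain and direction, a suitable partition of unity gives $O(s^2)$ vectors per subdomain (Corollary~\ref{cor:cart}). On a long beam with holes and small $\gamma$, every coarse space that achieves \eqref{eq:old} for a fixed $\tau$ needs this many, even if $G$ is supplied for free (Theorem~\ref{thm:lower}).
\end{enumerate}

Several ingredients are borrowed. The passage from local eigenproblems to a condition number is the GenEO argument \cite{GenEO,DJN}; see \cite{Spillane,AG} for general local solvers and splittings of $A$. Weighting local solvers by a partition of unity is familiar from Neumann--Neumann and SORAS methods \cite{DJN}. Matrix-valued weights occur in deluxe scaling \cite{DW}, and energy-minimising extensions from classes of shared unknowns occur in GDSW methods \cite{HKKR}. Cutting off a potential rather than its gradient is standard \cite{Toselli,PZ}. Our potentials are averaged path integrals, in the spirit of \cite{IL,CM}, and bounding the number of small eigenvalues through a cover recalls \cite{McGowan}. The new steps are the partition of unity of Definition~\ref{def:pou}, the trace-compatible potential on boxes of any aspect ratio in Lemma~\ref{lem:box}, and the count that follows from them.

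Section~\ref{sec:prelim} fixes the notation and constructs the partition of unity. Section~\ref{sec:fsl} proves the main theorem. Section~\ref{sec:examples} treats particular geometries and proves the lower bound, and Section~\ref{sec:concl} discusses the limitations.

\section{Notation and preliminaries}\label{sec:prelim}

Let $\mathcal T_h$ be a conforming mesh of $\Omega$ by closed tetrahedra, and let $\Gamma_D$ be a possibly empty union of closed boundary faces. Let $V_h$ be the N\'ed\'elec space of the first kind and degree $r\ge1$, with zero tangential trace on $\Gamma_D$. Each degree of freedom (dof) $e$ is a tangential moment on an edge, a face or an element. We write $x_e$ for the barycentre of that simplex, so that $e$ is shared by the elements containing $x_e$. We identify $u\in V_h$ with its vector of dofs $(u_e)$.

For a field $v$ that is polynomial on each element, and a union $Y$ of elements, put
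\[
\|v\|_K^2=\int_K\mu^{-1}|\curl v|^2+\gamma\varepsilon|v|^2,\qquad
\|v\|_Y^2=\sum_{K\subset Y}\|v\|_K^2,\qquad \|v\|=\|v\|_{\overline\Omega}.
\]
The curl is taken element by element. Thus $\|\theta v\|_K=|\theta|\,\|v\|_K$ if $\theta$ is constant on $K$, and $\|u\|^2=u^TAu$ for $u\in V_h$.

The subdomains $\Omega_1,\dots,\Omega_N$ are unions of elements. We assume given continuous piecewise linear functions $\chi_j$ on $\overline\Omega$ such that
\begin{equation}\label{eq:chi}
\chi_j\ge0,\qquad\sum_j\chi_j=1,\qquad\chi_j=0\text{ on every element not contained in }\Omega_j.
\end{equation}
They exist whenever each vertex patch lies in some subdomain, for instance after one layer of elements has been added to a non-overlapping partition. The \emph{overlap zone} $\Omega_j^\circ\subset\Omega_j$ is the union of the elements on which $\chi_j$ is neither identically $0$ nor identically $1$.

Let $R_j$ be the restriction to the $n_j$ dofs of the elements of $\Omega_j$. Let $\Ro_j$ be the restriction to those dofs whose basis functions are supported in $\Omega_j$. As in \cite{BDNT}, we set $A_j=R_jAR_j^T$ and
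\[
k_0=\max_i\#\{j:R_jAR_i^T\neq0\},\qquad k_1=\max_K\#\{j:K\subset\Omega_j\}.
\]
If the columns of $Z$ are a basis of a coarse space $V_0$, then $P_0=Z(Z^TAZ)^{-1}Z^TA$ is the $A$-orthogonal projection onto $V_0$. The preconditioner in \eqref{eq:old} has the form
\begin{equation}\label{eq:AS2}
M_{\mathrm{AS},2}^{-1}=Z(Z^TAZ)^{-1}Z^T+(I-P_0)\sum_jR_j^TA_j^{-1}R_j\,(I-P_0^T).
\end{equation}
We use two standard results.

\begin{lemma}[{\cite[Lemma~7.9]{DJN}}]\label{lem:k0}
For all $U_j\in\R^{n_j}$ we have $\|\sum_jR_j^TU_j\|^2\le k_0\sum_j\|R_j^TU_j\|^2$.
\end{lemma}

\begin{lemma}[Nepomnyaschikh's fictitious space lemma (FSL); see \cite{GO}]\label{lem:fsl}
Let $A_D$ be an SPD matrix on a Euclidean space $H_D$, and let $\mathcal R:H_D\to V_h$ be linear. Suppose that $\|\mathcal R\mathcal U\|^2\le c_R\,\mathcal U^TA_D\,\mathcal U$ for all $\mathcal U$, and that each $u\in V_h$ equals $\mathcal R\mathcal U$ for some $\mathcal U$ with $c_T\,\mathcal U^TA_D\,\mathcal U\le\|u\|^2$. Then the spectrum of $\mathcal RA_D^{-1}\mathcal R^TA$ lies in $[c_T,c_R]$.
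\end{lemma}

We now construct the partition of unity. For a non-empty set $S\subset\{1,\dots,N\}$ let
\[
g_S=\Bigl(\min_{i\in S}\chi_i-\max_{i\notin S}\chi_i\Bigr)_+,
\]
where an empty maximum is $0$. The positive values $g_S(x)$ are the gaps in the decreasing list of the numbers $\chi_i(x)$, followed by $0$. There are at most $k_1$ such gaps, and their sum is $\max_i\chi_i(x)\ge1/k_1$. Hence, at every point $x$:
\begin{itemize}
\item[(G1)] the sets $S$ with $g_S(x)>0$ form a chain under inclusion, and each of them satisfies $|S|\le k_1$ and $\chi_i(x)>0$ for all $i\in S$;
\item[(G2)] $g_S(x)\ge k_1^{-2}$ for some $S$;
\item[(G3)] if $j\in S$ and $\chi_j(x)\in\{0,1\}$, then $g_S(x)=\chi_j(x)$ for $S=\{j\}$, and $g_S(x)=0$ otherwise.
\end{itemize}
From now on only sets with $|S|\le k_1$ are considered. Put $\eta=k_1^{-3}$ and $t_k=(k_1+1-k)\eta$ for $1\le k\le k_1$, and define
\[
\cI_S=\{e:g_S(x_e)\ge\eta/2\},\qquad
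\cF_k=\{e:g_S(x_e)\ge t_k\text{ for some $S$ with }|S|\ge k\}.
\]
By (G2), $\cF_1$ contains every dof. Let $O_S$ be the union of the elements containing a point $x_e$ with $e\in\cI_S$. By (G1) and \eqref{eq:chi}, $O_S\subset\Omega_j$ for all $j\in S$.

Let $\varphi$ equal $0$ on $[0,5\eta/8]$, equal $1$ on $[7\eta/8,\infty)$, and be affine in between. Fix a vertex $x_K$ of each element, and define elementwise constant functions by
\[
\zeta_S|_K=\varphi(g_S(x_K)),\qquad
\theta_j=\sum_{S\ni j}\frac{\zeta_S}{|S|}\prod_{S'\supsetneq S}(1-\zeta_{S'}).
\]
On each element the sets with $\zeta_S>0$ form a chain, and one of them has $\zeta_S=1$. The sum along this chain telescopes, so $\sum_j\theta_j=1$. Moreover $\theta_j\ge0$, and $\theta_j=0$ outside $\Omega_j$.

\begin{definition}[Energy-minimising partition of unity]\label{def:pou}
For $u\in V_h$ define $Q_Su$ in order of decreasing $|S|$, as follows. Set
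\[
\rho_S=u-\sum_{S'\supsetneq S}Q_{S'}u.
\]
Then $Q_Su$ is the minimiser of $\|v-\zeta_S\rho_S\|$ among the $v\in V_h$ satisfying
\begin{equation}\label{eq:adm}
v_e=0\quad(e\notin\cI_S),\qquad v_e=(\rho_S)_e\quad(e\in\cI_S\cap\cF_{|S|}).
\end{equation}
\end{definition}

Each $Q_S$ is linear. Given $\rho_S$, it costs one solve with the principal submatrix of $A$ indexed by $\cI_S\setminus\cF_{|S|}$, a set of dofs in the overlap.

\begin{lemma}[Locality and exactness]\label{lem:pou}
\begin{enumerate}
\item[(a)] There are matrices $T_j$ such that $\Ro_j^TT_jR_j=\sum_{S\ni j}|S|^{-1}Q_S$.
\item[(b)] If $e\in\cF_k$, then $u_e=\sum_{|S|\ge k}(Q_Su)_e$. In particular, $\sum_j\Ro_j^TT_jR_j=I$.
\item[(c)] If $u=0$ on $\Omega_j^\circ$, then $\Ro_j^TT_jR_ju=\theta_ju$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j\in S$. The field $Q_Su$ is supported in $O_S\subset\Omega_j$ and is determined by $\rho_S|_{O_S}$. Every $S'\supset S$ also contains $j$. By downward induction on $|S|$, $Q_Su$ is therefore determined by $R_ju$.

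(b) Choose $S'$ with $|S'|\ge k$ and $g_{S'}(x_e)\ge t_k$. The sets $S$ with $|S|\ge k$ and $e\in\cI_S$ form a chain containing $S'$. Let $S_0$ be its smallest member. Then $|S'|\ge|S_0|$ and $t_k\ge t_{|S_0|}$, so $e\in\cF_{|S_0|}$. Hence
\[
(Q_{S_0}u)_e=u_e-\sum_{S\supsetneq S_0}(Q_Su)_e.
\]
This is the claim, because $(Q_Su)_e=0$ when $e\notin\cI_S$. Taking $k=1$ gives $\sum_SQ_S=I$.

(c) If $j\in S$ and $|S|\ge2$, then $O_S\subset\Omega_j^\circ$ by (G3), and induction gives $Q_Su=0$. Thus $\rho_{\{j\}}=u$. Define $u'\in V_h$ by $u'_e=u_e$ if $\chi_j(x_e)>0$, and $u'_e=0$ otherwise. Then $u'=u$ on the elements where $\chi_j\equiv1$, and $u'=0$ on all others. By (G3), $u'=\zeta_{\{j\}}u=\theta_ju$, and $u'$ satisfies \eqref{eq:adm} for $S=\{j\}$. So $u'$ is the minimiser.
\end{proof}

\section{Additive Schwarz methods using the FSL}\label{sec:fsl}

We first define the coarse space and check the assumptions of the FSL. We then construct scalar potentials on blocks, and use them to count the eigenvectors.

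\subsection{The GenEO coarse space}

Fix $\tau>0$, and put $\omega_j=\min\{1,\theta_j+\tau\}$ on $\Omega_j$. Weighted Dirichlet and Neumann matrices are defined by
\[
W^T\AW_jW=\sum_{K\subset\Omega_j}\omega_j^{-1}\|\Ro_j^TW\|_K^2,\qquad
V^T\AN_jV=\sum_{K\subset\Omega_j}(\theta_j+\tau)\|R_j^TV\|_K^2.
\]
Both are SPD and are assembled from rescaled element matrices.

\begin{gevp}[Generalised eigenvalue problem]\label{gevp}
For each $j$, solve
\[
T_j^T\AW_jT_j\,V=\lambda\,\AN_jV,\qquad V\in\R^{n_j}\setminus\{0\}.
\]
Let $n_j^\tau$ be the number of eigenvalues $\lambda>1$, counted with multiplicity. The coarse space $V_0$ is spanned by the corresponding fields $\Ro_j^TT_jV$ from all subdomains.
\end{gevp}

Thus $\dim V_0\le\sum_jn_j^\tau$. With this coarse space we consider \eqref{eq:AS2} and its weighted version
\begin{equation}\label{eq:W2}
M_{\mathrm W,2}^{-1}=Z(Z^TAZ)^{-1}Z^T+(I-P_0)\sum_j\Ro_j^T(\AW_j)^{-1}\Ro_j\,(I-P_0^T).
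\end{equation}
Preconditioner \eqref{eq:W2} equals $\mathcal RA_D^{-1}\mathcal R^T$ for
\[
\mathcal R(U_0,(W_j)_j)=ZU_0+(I-P_0)\sum_j\Ro_j^TW_j,\qquad
A_D=\operatorname{diag}(Z^TAZ,\AW_1,\dots,\AW_N).
\]
The same holds for \eqref{eq:AS2}, with $R_j,A_j$ in place of $\Ro_j,\AW_j$.

\begin{lemma}[Continuity]\label{lem:cont}
One may take $c_R=k_0$ for \eqref{eq:AS2}, and $c_R=\min\{k_0,1+k_1\tau\}$ for \eqref{eq:W2}.
\end{lemma}

\begin{proof}
The two terms of $\mathcal R$ are $A$-orthogonal, $I-P_0$ is a contraction, and both constants are at least $1$. It therefore suffices to bound the sum of the local fields. Lemma~\ref{lem:k0} gives the constant $k_0$ in both cases, since $\omega_j\le1$. For $v_j=\Ro_j^TW_j$, the Cauchy--Schwarz inequality also gives
\[
\Bigl\|\sum_jv_j\Bigr\|_K^2\le\Bigl(\sum_{j:K\subset\Omega_j}\omega_j\Bigr)\sum_{j:K\subset\Omega_j}\omega_j^{-1}\|v_j\|_K^2.
\]
The first factor is at most $1+k_1\tau$, and we sum over $K$.
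\end{proof}

\begin{lemma}[Stable decomposition]\label{lem:stable}
One may take $c_T=(1+k_1\tau)^{-1}$ for both preconditioners.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the $\AN_j$-orthogonal projection onto the span of the eigenvectors with $\lambda>1$. Given $u$, put $ZU_0=P_0u$, $w=(I-P_0)u$ and $W_j=T_j(I-\pi_j)R_jw$. By Lemma~\ref{lem:pou}(b), $w-\sum_j\Ro_j^TW_j\in V_0$. Hence $u=\mathcal R(U_0,(W_j)_j)$. The remaining eigenvalues are at most $1$, so
\[
\sum_j\|\Ro_j^TW_j\|^2\le\sum_jW_j^T\AW_jW_j\le\sum_j(R_jw)^T\AN_jR_jw\le(1+k_1\tau)\|w\|^2.
\]
Since $\|P_0u\|^2+\|w\|^2=\|u\|^2$, this proves the claim for \eqref{eq:W2}. For \eqref{eq:AS2}, use the local components $R_j\Ro_j^TW_j$.
\end{proof}

\subsection{Scalar potentials on blocks}

The eigenvector count rests on the following description of the overlap zones.

\begin{hypothesis}\label{hyp}
There are numbers $\sigma\ge1$ and $0<h\le\delta$ with these properties.
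\begin{itemize}
\item[(H1)] Every element has diameter at most $\sigma h$ and contains a ball of radius $h/\sigma$. Moreover, $|\nabla\chi_i|\le\sigma/\delta$ for all $i$.
\item[(H2)] For each $j$, the zone $\Omega_j^\circ$ is covered by a family of $m_j$ \emph{blocks} $B=\Phi_B(\widehat B)\subset\overline\Omega$. Here $\widehat B=\prod_{i=1}^3[0,a_i]$, with sides $a_i\in[h,\delta]$ depending on $B$. The map $\Phi_B$ is continuous, injective and piecewise affine, with $|D\Phi_B|\le\sigma$ and $|(D\Phi_B)^{-1}|\le\sigma$.
\item[(H3)] Two blocks $B,B'$ of the same family are disjoint or intersect in a common vertex, edge or face, on whose preimage $\Phi_{B'}^{-1}\circ\Phi_B$ is an isometry. Each set $B\cap\Gamma_D$ is a union of vertices, edges and faces of $B$.
\item[(H4)] For each block there are $\mu_B,\varepsilon_B>0$ such that $\mu/\mu_B$ and $\varepsilon/\varepsilon_B$ lie in $[1/\sigma,\sigma]$ on every element that meets the interior of $B$.
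\end{itemize}
\end{hypothesis}

The numbers $\mu_B,\varepsilon_B$ are arbitrary, and the families for different $j$ are unrelated. A plate of size $\delta\times\delta\times h$ is a single block, as is a wire of size $\delta\times h\times h$. In the rest of this section, $C$ denotes constants depending only on $\sigma$, $r$ and $k_1$.

We begin with one box $\widehat B=\prod[0,a_i]$, where $h\le a_i\le\ell$. Divide its $i$th side into $2\lceil a_i/(2h)\rceil$ equal intervals, whose length $h_i$ lies in $[h/2,h]$. Products of these intervals are called cells. For a bounded function or field $f$, let $\bar f$ equal the essential supremum of $|f|$ on each cell, and set $\tn f=\|\bar f\|_{L^2(\widehat B)}$.

Let $\mathcal P$ be the space of fields that are piecewise polynomial on some finite triangulation of $\widehat B$, with single-valued tangential traces. Such fields have line integrals along all segments in $\widehat B$, have bounded curl, and satisfy Stokes' formula on rectangles.

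\begin{lemma}[Potential on a box]\label{lem:box}
There are $48$ linear functionals on $\mathcal P$ with the following property. To each $u$ on which they vanish one can associate a Lipschitz function $p$ on $\widehat B$ such that
\begin{equation}\label{eq:box}
\tn p\le C\ell\,\tn u,\qquad\tn{u-\nabla p}\le C\ell\,\tn{\curl u},
\end{equation}
with an absolute constant $C$. The function $p$ vanishes at the vertices. On an edge it is the line integral of $u$ from either end. On a face it is determined by the tangential trace of $u$, through a linear rule that is the same for all faces and is invariant under isometries.
\end{lemma}

\begin{proof}
In this proof $(i,j,k)$ is a permutation of the coordinate directions. We write $b=\curl u$ and $b_{ij}=\partial_iu_j-\partial_ju_i$.

\emph{Step 1: six potentials.} Let $\sM_i$ be the mean over $x_i\in[0,a_i]$. Acting in the same variable, let
\[
\sJ_if(x_i)=\frac1{a_i}\int_0^{a_i}\!\!\int_\xi^{x_i}f(t)\,dt\,d\xi.
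\]
Operators in different variables commute, and
\[
\partial_i\sJ_i=I,\qquad\sJ_i\partial_i=I-\sM_i,\qquad|\sJ_if|\le a_i\sM_i\bar f.
\]
In particular $\tn{\sM_if}\le\tn f$ and $\tn{\sJ_if}\le\ell\tn f$. Define
\[
p_{ijk}=\sJ_iu_i+\sM_i\sJ_ju_j+\sM_i\sM_j\sJ_ku_k.
\]
These averages of line integrals are defined at every point of $\widehat B$. They are Lipschitz, by Stokes' formula on thin rectangles. Our functionals are the values of the six functions $p_{ijk}$ at the eight vertices. Assume that they all vanish.

The components of $u-\nabla p_{ijk}$ in the directions $i,j,k$ are
\[
0,\qquad\sJ_ib_{ij},\qquad\sJ_ib_{ik}+\sM_i\sJ_jb_{jk}.
\]
For smooth $u$ this follows from the rules above. It extends to $\mathcal P$, almost everywhere, by density in $\mathbf H(\mathbf{curl})$, as do the identities of Step~2. Consequently
\begin{equation}\label{eq:six}
\tn{p_{ijk}}\le3\ell\tn u,\qquad\tn{u-\nabla p_{ijk}}\le3\ell\tn b.
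\end{equation}

\emph{Step 2: blending.} Let $d_i=\min\{x_i,a_i-x_i\}$ and $d=d_1+d_2+d_3$. In the open box set
\[
p=\sum_i\frac{d_i}{d}\,p_i,\qquad p_i=\frac{d_j\,p_{ijk}+d_k\,p_{ikj}}{d_j+d_k}.
\]
This is a convex combination, so the first bound in \eqref{eq:box} follows from \eqref{eq:six}.

For cyclic $(i,j,k)$ put
\[
\psi_i=(I-\sM_j)\sJ_ku_k-(I-\sM_k)\sJ_ju_j=\sJ_j\sJ_kb_{jk},\qquad\phi_i=(I-\sM_i)\psi_i.
\]
Then
\begin{equation}\label{eq:diff}
p_{kji}-p_{jki}=\psi_i,\qquad p_{ikj}-p_{ijk}=\sM_i\psi_i,\qquad\phi_1+\phi_2+\phi_3=0.
\end{equation}
The last identity holds because $\phi_i=X_k-X_j$, where $X_k=(I-\sM_i)(I-\sM_j)\sJ_ku_k$. By \eqref{eq:diff}, the functions $\sM_i\psi_i$ and $\phi_i$ vanish at the vertices. By \eqref{eq:diff} and \eqref{eq:six}, $\tn{\nabla\phi_i}\le12\ell\tn b$.

Adjacent transpositions connect all permutations. Hence any two of the six potentials differ by at most $\sum_i(|\phi_i|+2|\sM_i\psi_i|)$. We also have
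\[
\Bigl|\nabla\frac{d_j}{d_j+d_k}\Bigr|\le\frac1{d_j+d_k},\qquad
\Bigl|\nabla\frac{d_i}d\Bigr|\le\frac2d,\qquad\sum_i\nabla\frac{d_i}d=0.
\]
The product rule now gives
\begin{equation}\label{eq:point}
|u-\nabla p|\le\max_{(i,j,k)}|u-\nabla p_{ijk}|+C\sum_i\frac{|\sM_i\psi_i|}{d_j+d_k}+C\sum_i\frac{|\phi_i|}{d}.
\end{equation}
The construction is invariant under the reflections of the box. It thus suffices to estimate the two sums on the octant at the origin, where $d_i=x_i$. We index its cells by $\nu_1,\nu_2,\nu_3\ge1$.

\emph{Step 3: the first sum.} The function $\sM_i\psi_i$ depends only on $(x_j,x_k)$ and vanishes at the origin. It satisfies
\[
|\partial_j\sM_i\psi_i|=|\sM_i\sJ_kb_{jk}|\le\ell\,G_j(x_j),\qquad G_j=\sM_i\sM_k\bar b,
\]
and likewise with $j$ and $k$ exchanged. Therefore
\[
\frac{|\sM_i\psi_i|}{x_j+x_k}\le\frac\ell{x_j}\int_0^{x_j}G_j+\frac\ell{x_k}\int_0^{x_k}G_k.
\]
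The function $G_j$ is constant on each grid interval. On the $\nu$th interval, $x_j^{-1}\int_0^{x_j}G_j$ is at most twice the mean of the first $\nu$ values of $G_j$. By Hardy's inequality for sequences, the first sum in \eqref{eq:point} has norm at most $C\ell\sum_j\tn{G_j}\le C\ell\tn b$.

\emph{Step 4: the second sum.} On the cell $(1,1,1)$, the quotient $|\phi_i|/d$ is at most the supremum of $|\nabla\phi_i|$ over that cell. So this cell contributes at most $C\ell\tn b$. On every other cell, $d\ge h(\nu_1+\nu_2+\nu_3)/8$.

We have $|\phi_i|\le F_i$, where $F_i=a_ja_k(I+\sM_i)\sM_j\sM_k\bar b$ depends only on $\nu_i$. Moreover,
\[
\sum_{\nu_i}h_iF_i(\nu_i)^2\le\frac{\|F_i\|_{L^2(\widehat B)}^2}{a_ja_k}\le4a_ja_k\tn b^2\le4\ell^2\tn b^2.
\]
On a given cell, choose a direction with the smallest index $\nu$, and eliminate the corresponding $\phi$ by the last identity in \eqref{eq:diff}. This gives
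\[
\sum_i|\phi_i|\le2\sum_{i:\ \min\{\nu_j,\nu_k\}\le\nu_i}F_i(\nu_i).
\]
For fixed $\nu_i$,
\[
\sum_{\nu_j,\nu_k:\ \min\{\nu_j,\nu_k\}\le\nu_i}\frac1{(\nu_1+\nu_2+\nu_3)^2}\le2\nu_i\sum_{\nu>\nu_i}\frac1{\nu^2}\le2.
\]
Since $h_jh_k\le h^2$, the remaining cells contribute at most $C\sum_i\sum_{\nu_i}h_iF_i(\nu_i)^2\le C\ell^2\tn b^2$ to the squared norm. This proves \eqref{eq:box}. In particular $\nabla p$ is bounded, so $p$ extends to a Lipschitz function on the closed box.

\emph{Step 5: traces.} On the open face $x_3=0$ we have
\[
p=\frac{d_1\,p_{123}+d_2\,p_{213}}{d_1+d_2}.
\]
On this face the last term of $p_{123}$ is constant. So $p_{123}$ equals $\sJ_1u_1+\sM_1\sJ_2u_2$ minus the common value of that expression at the four vertices. The same holds for $p_{213}$ with $1$ and $2$ exchanged. This rule uses only line integrals within the face, and is unchanged when the two axes are reflected or exchanged. Letting $x_2\to0$ gives $p=p_{123}=\int_0^{x_1}u_1$ on the edge $x_2=x_3=0$, and this function vanishes at both ends. The other faces and edges follow by symmetry.
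\end{proof}

To return to the mesh we recall two properties of N\'ed\'elec elements \cite[Chapter~5]{Monk}. The curl-free fields of the local space are the gradients of polynomials of degree at most $r$. The canonical interpolant $\Pi$ maps curl-free polynomial fields to curl-free fields. Under (H1), scaling and equivalence of norms then give
\begin{gather}
\min_{\deg p^*\le r}\|u-\nabla p^*\|_{L^\infty(K)}\le Ch\|\curl u\|_{L^\infty(K)},\label{eq:N1}\\
\|\Pi w\|_{L^2(K)}\le C\|w\|_{L^2(K)},\qquad\|\curl\Pi w\|_{L^2(K)}\le C\|\curl w\|_{L^2(K)},\label{eq:N2}
\end{gather}
for $u\in V_h$ and for polynomial fields $w$ of degree at most $r+1$.

\begin{lemma}[Potential on a union of blocks]\label{lem:gauge}
Assume (H1). Let $\cB$ be a family of blocks as in (H2)--(H4), with sides in $[h,\ell]$, that covers a union $Y$ of elements. Let $Y^+$ be the union of the elements meeting a block of $\cB$. There are $48\,\#\cB$ linear functionals on $V_h$ such that, whenever they vanish on $u$, some continuous piecewise polynomial $p_h$ of degree $r$ satisfies $p_h=0$ on $\Gamma_D$ and
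\begin{equation}\label{eq:gauge}
\int_Y\gamma\varepsilon\,p_h^2+\mu^{-1}|u-\nabla p_h|^2\le C\ell^2\|u\|_{Y^+}^2.
\end{equation}
Moreover, $p_h=0$ on an element $K\subset Y$ if $u$ vanishes on all blocks of $\cB$ that meet $K$.
\end{lemma}

\begin{proof}
The pull-back $\widehat u=D\Phi_B^T(u\circ\Phi_B)$ belongs to $\mathcal P$. It has the same line integrals as $u$, and $|\curl\widehat u|\le C|\curl u|\circ\Phi_B$. Impose the conditions of Lemma~\ref{lem:box} on each pull-back, and transport the resulting potentials to the blocks. By (H3) and the trace properties in that lemma, they agree on intersections and vanish on $\Gamma_D$. They therefore define a continuous function $p$, which is Lipschitz on each $K\subset Y$.

Let $p_h$ equal $p$ at the Lagrange nodes in $Y$, and $0$ at all other nodes. Then $p_h=0$ on $\Gamma_D$, and the last assertion follows from \eqref{eq:box}. On $K\subset Y$, Lagrange interpolation reproduces the polynomial $p^*$ of \eqref{eq:N1}. It is also stable in $L^\infty$ and in the Lipschitz seminorm. Hence $\|p_h\|_{L^\infty(K)}\le C\|p\|_{L^\infty(K)}$ and
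\[
\|u-\nabla p_h\|_{L^\infty(K)}\le C\|u-\nabla p\|_{L^\infty(K)}+Ch\|\curl u\|_{L^\infty(K)}.
\]

The images of the cells have disjoint interiors, diameter at most $Ch$ and volume at least $h^3/C$. The same is true of the elements. So each member of one collection meets at most $C$ members of the other. Only intersections of positive volume affect essential suprema, and (H4) applies to those. Using \eqref{eq:box} and $h\le\ell$, we bound the left side of \eqref{eq:gauge} by
\[
C\ell^2\sum_{B\in\cB}\bigl(\gamma\varepsilon_B\tn{\widehat u}^2+\mu_B^{-1}\tn{\curl\widehat u}^2\bigr).
\]
The inverse estimate $h^3\|f\|_{L^\infty(K)}^2\le C\|f\|_{L^2(K)}^2$ for polynomials of degree at most $r$, together with (H4), bounds this by $C\ell^2\|u\|_{Y^+}^2$.
\end{proof}

\subsection{The size of the coarse space}

We next show that $T_j$ acts almost like multiplication by $\theta_j$ on a subspace of small codimension.

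\begin{lemma}\label{lem:mult}
Assume Hypothesis~\ref{hyp}, and let $0<\beta\le1$. There is a subspace $\mathcal X_j\subset\R^{n_j}$ of codimension at most $Cm_j\beta^{-3}$ such that
\[
\|\Ro_j^TT_jV-\theta_ju\|\le\beta\|u\|_{\Omega_j}\qquad\text{for }V\in\mathcal X_j,\quad u=R_j^TV.
\]
\end{lemma}

\begin{proof}
Put $\ell=c_0\beta\delta$, where $c_0\in(0,1]$ will be chosen in terms of $\sigma,r,k_1$. If $\ell<2h$, then $\Omega_j^\circ$ has at most $Cm_j(\delta/h)^3\le Cm_j\beta^{-3}$ elements. By Lemma~\ref{lem:pou}(c), we may then take for $\mathcal X_j$ the fields vanishing on $\Omega_j^\circ$.

Now let $\ell\ge2h$. Cut each side $a_i$ of each block into $\lceil a_i/\ell\rceil$ equal parts. This preserves (H2)--(H4), and produces at most $Cm_j\beta^{-3}$ blocks with sides in $[h,\ell]$. Since $|\nabla g_S|\le2\sigma/\delta$, we can take $c_0$ so small that
\begin{equation}\label{eq:osc}
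\text{each $g_S$ varies by at most $\eta/8$ on every element and on every block.}
\end{equation}

\emph{Step 1: the subspace.} Let $S\ni j$. Let $\widetilde\zeta_S$ be the continuous piecewise linear interpolant of $\varphi\circ g_S$. Then
\begin{equation}\label{eq:zeta}
|\nabla\widetilde\zeta_S|\le C/\delta,\qquad|\widetilde\zeta_S-\zeta_S|\le Ch/\delta.
\end{equation}
Let $Y_S$ be the union of the elements on which $\widetilde\zeta_S$ is not constant. On all other elements $\widetilde\zeta_S=\zeta_S$. By \eqref{eq:osc} we have $\eta/2<g_S<\eta$ on $Y_S$, so (G3) gives $Y_S\subset\Omega_j^\circ$. Hence the family $\cB_S$ of blocks meeting $Y_S$ covers $Y_S$.

Let $U_S\subset\Omega_j$ be the union of the elements on which $g_S$ is everywhere positive. By \eqref{eq:osc}, it contains $Y_S^+$, $O_S$ and the support of $\zeta_S$. By (G1), $U_S\cap U_{S'}=\emptyset$ unless one of $S,S'$ contains the other. In particular, each block belongs to at most $k_1$ of the families $\cB_S$.

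Define $\mathcal X_j$ by requiring, for every $S\ni j$, that the functionals of Lemma~\ref{lem:gauge} for $\cB_S$ vanish on $\rho_S$. These are at most $Cm_j\beta^{-3}$ linear conditions on $V$.

\emph{Step 2: a competitor for $Q_Su$.} Fix $V\in\mathcal X_j$ and $S\ni j$, and let $k=|S|$. With the potential $p_h$ of $\rho_S$ from Lemma~\ref{lem:gauge}, put
\[
w=\widetilde\zeta_S\,\rho_S+p_h\nabla\widetilde\zeta_S,\qquad v=\Pi w.
\]
The tangential traces of $w$ are single-valued and vanish on $\Gamma_D$, so $v\in V_h$. We check \eqref{eq:adm}. Let $e$ be a dof, and let $K$ be an element containing $x_e$.

If $e\notin\cI_S$, then $g_S<5\eta/8$ on $K$. Hence $w=0$ on $K$, and $v_e=0$.

If $e\in\cI_S\cap\cF_k$, then $g_{S'}(x_e)\ge t_k$ for some $S'$ with $|S'|\ge k$, and $S'\supset S$ by (G1). There are two cases.
\begin{itemize}
\item If $S'=S$, then $g_S\ge7\eta/8$ on $K$, so $w=\rho_S$ on $K$.
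\item If $S'\ne S$, let $K'$ be either $K$ or an element meeting a block that meets $K$. By \eqref{eq:osc}, on $K'$ we have $g_{S'}\ge t_k-3\eta/8>t_{k+1}$ and $g_S\ge\eta/8$. So every dof $e'$ of $K'$ lies in $\cF_{k+1}$, and every $S''$ with $|S''|>k$ and $e'\in\cI_{S''}$ contains $S$. Lemma~\ref{lem:pou}(b) gives $\rho_S=0$ on $K'$. By the last assertion of Lemma~\ref{lem:gauge}, $p_h\nabla\widetilde\zeta_S=0$ on $K$. Thus $w=0=\rho_S$ on $K$.
\end{itemize}
In both cases $v_e=(\rho_S)_e$, so $v$ satisfies \eqref{eq:adm}.

Outside $Y_S$ we have $v=\zeta_S\rho_S$. On an element of $Y_S$ we have $v-\zeta_S\rho_S=\Pi y$, where
\[
y=(\widetilde\zeta_S-\zeta_S)\rho_S+p_h\nabla\widetilde\zeta_S,\qquad
\curl y=(\widetilde\zeta_S-\zeta_S)\curl\rho_S+\nabla\widetilde\zeta_S\times(\rho_S-\nabla p_h).
\]
By (H4), the coefficients vary by at most a factor $\sigma^2$ on such an element. Minimality of $Q_Su$, together with \eqref{eq:N2}, \eqref{eq:zeta} and \eqref{eq:gauge}, now yields
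\begin{equation}\label{eq:QS}
\|Q_Su-\zeta_S\rho_S\|\le\|v-\zeta_S\rho_S\|\le\alpha\|\rho_S\|_{U_S},\qquad\alpha=C_1\ell/\delta=C_1c_0\beta.
\end{equation}
Here $C_1$ does not depend on $c_0$. We finally require $k_12^{k_1}C_1c_0\le1$, so that in particular $\alpha\le1$.

\emph{Step 3: summation.} Define
\[
w_k=\sum_{S\ni j,\ |S|=k}Q_Su,\qquad\zeta_k=\sum_{S\ni j,\ |S|=k}\zeta_S,\qquad
\rho_k=u-\sum_{l>k}w_l,\qquad\rho_k^*=\prod_{l>k}(1-\zeta_l)\,u.
\]
By (G1), $0\le\zeta_k\le1$ and $\theta_ju=\sum_k\zeta_k\rho_k^*/k$. Also $\Ro_j^TT_jV=\sum_kw_k/k$. The disjointness in Step~1 shows that $\rho_S=\rho_k$ on $U_S$ when $|S|=k$. Summing the squares of \eqref{eq:QS} over these disjoint sets gives
\[
\|w_k-\zeta_k\rho_k\|\le\alpha\|\rho_k\|_{\Omega_j}.
\]
Let $E_k=\|\rho_k-\rho_k^*\|$, so that $E_{k_1}=0$ and $\|\rho_k\|_{\Omega_j}\le E_k+\|u\|_{\Omega_j}$. Both of the fields
\begin{align*}
\rho_{k-1}-\rho_{k-1}^*&=(1-\zeta_k)(\rho_k-\rho_k^*)-(w_k-\zeta_k\rho_k),\\
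w_k-\zeta_k\rho_k^*&=\zeta_k(\rho_k-\rho_k^*)+(w_k-\zeta_k\rho_k)
\end{align*}
have norm at most $2E_k+\alpha\|u\|_{\Omega_j}$. By induction, $E_k\le(2^{k_1-k}-1)\alpha\|u\|_{\Omega_j}$. Therefore
\[
\|\Ro_j^TT_jV-\theta_ju\|\le\sum_k\|w_k-\zeta_k\rho_k^*\|\le k_12^{k_1}\alpha\|u\|_{\Omega_j}\le\beta\|u\|_{\Omega_j}.\qedhere
\]
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Convergence and size of the coarse space]\label{thm:main}
Let the subdomains carry functions $\chi_j$ satisfying \eqref{eq:chi}. Let $\tau>0$, and let $V_0$ be the coarse space of GEVP~\ref{gevp}.
\begin{enumerate}
\item[(i)] With no further assumption,
\[
\kappa(M_{\mathrm{AS},2}^{-1}A)\le(1+k_1\tau)k_0,\qquad
\kappa(M_{\mathrm W,2}^{-1}A)\le(1+k_1\tau)\min\{k_0,1+k_1\tau\},
\]
and $n_j^\tau$ is at most the number of dofs in $\Omega_j^\circ$.
\item[(ii)] Under Hypothesis~\ref{hyp}, there is a constant $C$ depending only on $\sigma$, $r$ and $k_1$ such that
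\[
n_j^\tau\le C(1+\tau^{-3})\,m_j,\qquad\dim V_0\le C(1+\tau^{-3})\sum_jm_j.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The condition number bounds follow from Lemmas~\ref{lem:fsl}, \ref{lem:cont} and \ref{lem:stable}.

For the counts, write $u=R_j^TV$ and $\Ro_j^TT_jV=\theta_ju+y$. We claim that on each $K\subset\Omega_j$,
\begin{equation}\label{eq:elem}
\omega_j^{-1}\|\theta_ju+y\|_K^2\le(\theta_j+\tau/2)\|u\|_K^2+(1+2/\tau)\|y\|_K^2.
\end{equation}
If $\omega_j=\theta_j+\tau$, the Cauchy--Schwarz inequality bounds the left side by $\theta_j\|u\|_K^2+\tau^{-1}\|y\|_K^2$. If $\omega_j=1$, use Young's inequality and $(1+\tau/2)\theta_j^2\le\theta_j+\tau/2$.

Take $\beta=\min\{1,\tau\}/3$, so that $(1+2/\tau)\beta^2\le\tau/2$. Whenever $\|y\|\le\beta\|u\|_{\Omega_j}$, summing \eqref{eq:elem} gives
\[
V^TT_j^T\AW_jT_jV\le V^T\AN_jV.
\]
By the min--max principle, $n_j^\tau$ is at most the codimension of any subspace on which this holds. Lemma~\ref{lem:pou}(c) provides the subspace for (i), and Lemma~\ref{lem:mult} provides the one for (ii).
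\end{proof}

\section{Examples and sharpness}\label{sec:examples}

We evaluate $m_j$ in two settings, and then show that the resulting count cannot be improved in general.

\subsection{Influence of the geometry}

By a \emph{Cartesian mesh} we mean a set of cubes of the grid $h\mathbb Z^3$, each cut into six tetrahedra around the diagonal in the direction $(1,1,1)$. Let $H$ be a multiple of $h$, and let $s\ge1$. Consider a family of grid planes, with at most $s$ planes $x_i=\text{const}$ in each slab $lH\le x_i\le(l+1)H$, $l\in\mathbb Z$. These planes cut space into boxes. We say that the geometry has \emph{complexity $s$} if $\overline\Omega$ is a union of such boxes, $\Gamma_D$ is a union of their faces, and $\mu,\varepsilon$ are constant on each box. The spacing of the planes is arbitrary.

\begin{corollary}[Cartesian geometries]\label{cor:cart}
Consider a geometry of complexity $s$ on a Cartesian mesh. Let the subdomains be the non-empty unions of the elements in the cubes of side $2H$ centred at the points of $H\mathbb Z^3$. Then the $\chi_j$ can be chosen, using only the positions of the planes, so that for every $\tau>0$
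\[
\kappa(M_{\mathrm W,2}^{-1}A)\le(1+8\tau)^2,\qquad n_j^\tau\le C(1+\tau^{-3})s^2,
\]
where $C$ depends only on $r$.
\end{corollary}

\begin{proof}
Put $\delta=h\lceil H/((s+1)h)\rceil$. In each direction, every interval $[lH,(l+1)H]$ contains an interval of length $\delta$ with end points in $h\mathbb Z$ and no plane in its interior. Take the one-dimensional partition of unity whose members pass linearly between $0$ and $1$ on these intervals and are constant between them. Let the $\chi_j$ be the nodal interpolants of the tensor products. Then \eqref{eq:chi} holds, $|\nabla\chi_j|\le\sqrt3/\delta$ and $k_1\le8$.

In each direction, the support of a one-dimensional factor consists of two transition intervals and a middle part of length at most $2H$. Cut the middle part at the planes, and then at grid points into pieces of length at most $\delta$. This gives at most $2+(2s+1)+2H/\delta\le4s+5$ intervals.

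The zone $\Omega_j^\circ$ lies in the outermost layer of the resulting product partition, which has at most $6(4s+5)^2$ boxes. Those contained in $\overline\Omega$ satisfy Hypothesis~\ref{hyp} with an absolute constant $\sigma$. Now apply Theorem~\ref{thm:main}.
\end{proof}

A cubic lattice of bars of complexity $s$ has of order $s^3$ independent loops in each subdomain. For large $s$, the number of coarse vectors per subdomain is thus much smaller than its first Betti number.

\subsection{Heterogeneities on a polyhedral partition}

Hypothesis~\ref{hyp} also covers every fixed polyhedral geometry, provided that $\sigma$ may depend on it.

\begin{corollary}[Polyhedral materials]\label{cor:poly}
Let $\mu,\varepsilon$ be constant on each member of a finite polyhedral partition of $\Omega$. Suppose that this partition and $\Gamma_D$ are resolved both by $\mathcal T_h$ and by a fixed conforming triangulation $\mathcal T_0$ of mesh size $H_0$. Assume (H1) with $2h\le\delta\le H_0$, and let the subdomains have diameter at most $H$. Then
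\[
n_j^\tau\le C(1+\tau^{-3})(1+H/\delta)^3,
\]
where $C$ depends only on $\mathcal T_0$, $r$, $k_1$ and the constant in (H1).
\end{corollary}

\begin{proof}
We use the standard subdivision of a tetrahedron into four cubes. Given a tetrahedron of $\mathcal T_0$ and a vertex $v$ of it, label the axes of $[0,H_0]^3$ by the other three vertices. Map each corner of the cube to the barycentre of the simplex spanned by $v$ and the labels of its non-zero coordinates. Extend the map affinely to the six tetrahedra around the main diagonal.

The resulting blocks tile $\overline\Omega$ and satisfy (H3) and (H4). Their distortion depends only on $\mathcal T_0$. Cut each reference cube into equal cubes with side in $[\delta/2,\delta]$. By comparison of volumes, at most $C(1+H/\delta)^3$ of their images meet $\Omega_j^\circ$. Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\subsection{A lower bound for small $\gamma$}

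Let $q,L$ be positive integers, and put $d=1/(2q+1)$. Divide the unit square into the squares $\Sigma_{kl}=[(k-1)d,kd]\times[(l-1)d,ld]$, and remove the $q^2$ squares with $k$ and $l$ both even. Let $\Omega$ be the beam with this cross-section and with $0<x_3<L$. Take $\mu=\varepsilon=1$, $\Gamma_D=\partial\Omega$, $r=1$ and a Cartesian mesh with $d/h$ an integer. Here $G=V_h\cap\nabla H_0^1(\Omega)$.

The subdomains are the slabs $\overline\Omega\cap\{|x_3-i|\le1\}$, $0\le i\le L$, each listed at least once and at most four times. If each is listed once and the $\chi_j$ are the hat functions in $x_3$, then Hypothesis~\ref{hyp} holds with an absolute $\sigma$, with $\delta=1$ and with $m_j\le18q^2$. Listing each four times gives the decomposition of Corollary~\ref{cor:cart} with $H=1$ and $s=2q+2$. In both cases $k_0$ and $k_1$ are bounded by absolute constants, and our coarse space has dimension at most $C(1+\tau^{-3})q^2L$.

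\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\kappa_*\ge1$, $L\ge C_0\sqrt{\kappa_*}$ and $\gamma\le1/(C_0^2\kappa_*)$. If $V_0\subset V_h$ is any coarse space for this beam with $\kappa(M_{\mathrm{AS},2}^{-1}A)\le\kappa_*$, then
\[
\dim V_0-\dim(V_0\cap G)\ge\frac{q^2L}{C_0\sqrt{\kappa_*}}.
\]
\end{theorem}

\begin{proof}
All constants in this proof are absolute. Let $P_j$ be the $A$-orthogonal projection onto the range of $R_j^T$. Then
\[
M_{\mathrm{AS},2}^{-1}A=P_0+(I-P_0)\sum_jP_j(I-P_0).
\]
The largest eigenvalue of this operator is at least $1$, so the smallest is at least $1/\kappa_*$. Given $u$, write $u=M_{\mathrm{AS},2}^{-1}Av$ and put $u_j=P_j(I-P_0)v$. We obtain
\begin{equation}\label{eq:split}
u-\sum_ju_j\in V_0,\qquad\sum_j\|u_j\|^2\le u^TAv\le\kappa_*\|u\|^2.
\end{equation}

Select the holes $\alpha=(k,l)$ with $k\equiv2\pmod4$. There are at least $q^2/2$ of them. The square $\Sigma_{k-1,l}$ joins such a hole to the outer wall or to a hole that is not selected. Define the mean voltage across this square by
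\[
(\Lambda v)_\alpha(x_3)=\frac1d\int_{\Sigma_{k-1,l}}v_1\,dx_1\,dx_2.
\]
Write $|\cdot|_0$ for the $L^2(0,L)$ norm of vector-valued functions. Then $|\Lambda v|_0\le\|v\|_{L^2(\Omega)}$ and $\Lambda G=\{0\}$.

For smooth $v$ with compact support in $\Omega$,
\[
(\Lambda v)_\alpha'=\frac1d\int_{\Sigma_{k-1,l}}(\partial_3v_1-\partial_1v_3)\,dx_1\,dx_2.
\]
By density, for each $v\in V_h$ the components of $\Lambda v$ lie in $H_0^1(0,L)$, and $|(\Lambda v)'|_0\le\|v\|$. The functions $\Lambda u_j$ are supported in intervals of length at most $4$ with bounded overlap. Friedrichs' inequality and \eqref{eq:split} thus give
\begin{equation}\label{eq:fried}
\Bigl|\sum_j\Lambda u_j\Bigr|_0\le C\sqrt{\kappa_*}\,\|u\|.
\end{equation}

Let $t$ be a positive integer with $4t\le L$ and $\gamma\le t^{-2}$. Let $\mathcal Y$ be the space of continuous functions $f=(f_\alpha)$ that are piecewise linear on the grid $t\mathbb Z$ and vanish outside $(0,t\lfloor L/t\rfloor)$. Then
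\[
\dim\mathcal Y\ge\frac{q^2L}{4t},\qquad|f'|_0\le\frac Ct|f|_0\quad(f\in\mathcal Y).
\]
Let $\phi_\alpha$ be the nodal interpolant of $(1-\operatorname{dist}_\infty((x_1,x_2),\Sigma_\alpha)/d)_+$. It equals $1$ on the wall of hole $\alpha$, and $0$ on all other lateral walls. For $f\in\mathcal Y$ put
\[
w=\sum_\alpha f_\alpha(x_3)\nabla\phi_\alpha,\qquad u=\Pi w\in V_h.
\]
Then $\Lambda w=f$. The fields $\nabla\phi_\alpha$ are constant on elements and bounded by $C/d$. Their supports have cross-section at most $9d^2$ and bounded overlap. By \eqref{eq:N2}, and because $\Pi$ reproduces constants,
\[
\|u\|^2\le C(|f'|_0^2+\gamma|f|_0^2)\le Ct^{-2}|f|_0^2,\qquad
\|u-w\|_{L^2(\Omega)}\le Ch|f'|_0\le Ct^{-1}|f|_0.
\]

Suppose that $\dim\Lambda V_0<\dim\mathcal Y$. Then some $f\in\mathcal Y\setminus\{0\}$ is orthogonal to $\Lambda V_0$. By \eqref{eq:split} and \eqref{eq:fried},
\[
|f|_0\le\Bigl|f-\Lambda\Bigl(u-\sum_ju_j\Bigr)\Bigr|_0\le|\Lambda(w-u)|_0+\Bigl|\sum_j\Lambda u_j\Bigr|_0\le\frac{C_2\sqrt{\kappa_*}}{t}|f|_0,
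\]
with an absolute constant $C_2\ge1$. This is impossible for $t=\lceil2C_2\sqrt{\kappa_*}\rceil$. With $C_0=12C_2$, this $t$ satisfies $4t\le C_0\sqrt{\kappa_*}\le L$ and $\gamma\le t^{-2}$. Hence
\[
\dim V_0-\dim(V_0\cap G)\ge\dim\Lambda V_0\ge\frac{q^2L}{4t}\ge\frac{q^2L}{C_0\sqrt{\kappa_*}}.\qedhere
\]
\end{proof}

Take $\kappa_*=(1+k_1\tau)k_0$ with $\tau$ fixed. Theorem~\ref{thm:lower} then shows that the order $m_j$ in Theorem~\ref{thm:main} and the order $s^2$ in Corollary~\ref{cor:cart} are optimal, in the worst case, among all coarse spaces for which \eqref{eq:old} holds.

\section{Conclusions}\label{sec:concl}

The estimate \eqref{eq:old} does not require the gradients to be placed in the coarse space, and weighted local solves bring the condition number as close to $1$ as desired. Under Hypothesis~\ref{hyp}, the number of coarse vectors is at most proportional to the number of blocks in the overlaps. Thin layers, slender holes, large jumps and small $\gamma$ do not affect the constant.

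The results have limitations. The count requires a quasi-uniform mesh and conforming blocks. Since blocks are no larger than the overlap width, it improves on the number of dofs in the overlap only when $\delta$ is large compared with $h$. We have not optimised the dependence on $k_1$, and we do not claim that the factor $\tau^{-3}$ is sharp; for fixed data, the method of \cite{MZ} has a better dependence on the tolerance. Finally, applying $T_j$ requires extra solves in the overlap during the set-up. We report no numerical experiments, so the practical cost of this step remains to be assessed.

\end{document}
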